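\documentclass[conference]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Asymptotically Optimal Deterministic UGV--UAV Path Inspection on General Graphs\\ with Deadheading Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unmanned ground vehicle (UGV) of speed $v_G$ must cross a road network with unknown blockages, aided by an unmanned aerial vehicle (UAV) of speed $v_A$. For $k$ disjoint paths and negligible UAV transit and deadheading costs, Nguyen and Akella obtained the competitive ratio $1+2(k-1)\frac{v_G}{v_G+v_A}$. We lower this ratio to its optimal value, and then remove both assumptions at a cost of lower order. Our results concern deterministic strategies for robots that communicate instantly and may turn anywhere on an edge. With free deadheading and a known bound $b$ on the number of blocked edges, we prove that the optimal worst-case ratio over all graphs is exactly $\rho^\star=1+2b\frac{v_G}{v_G+2v_A}$. The same holds for $k$ disjoint paths with $b=k-1$. Our main result charges every flight of a UAV that starts with the UGV. It is a polynomial-time strategy that does not know $b$ and has ratio $\rho^\star+O(1+\log\rho^\star)$ on every graph. The hidden constant is absolute when $v_A\ge v_G$ and proportional to $v_G/v_A$ otherwise. For any fixed fleet of UAVs starting with the UGV, we show that the optimal coefficient of $b$ can be approached arbitrarily closely, again with every flight charged.
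\end{abstract}

\section{Introduction}

After a flood or an earthquake, a map shows which roads exist but not which of them can still be driven. An unmanned ground vehicle (UGV) carrying supplies may follow a road for a long distance only to find it cut. An unmanned aerial vehicle (UAV) can take over some of this exploration, since it flies over the damage that stops the UGV. We ask how much such a scout can save in the worst case.

Without a scout, this is the Canadian Traveller Problem (CTP)~\cite{PY91}. A strategy is judged by its competitive ratio, which compares its arrival time with that of a vehicle that knows the blockages. With at most $b$ blocked edges, the best deterministic ratio is $2b+1$~\cite{W08}.

Nguyen and Akella~\cite{NA26} added a UAV and assumed that damage is seen only at the point where it occurs. Their Theorem~2 gives a cooperative strategy with ratio
\begin{equation}
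\label{eq:old}
1+2(k-1)\frac{v_G}{v_G+v_A},
\end{equation}
where $v_G$ and $v_A$ are the two speeds. The theorem assumes that the network consists of $k$ disjoint paths, and that the UAV spends no time on initial transit or on deadheading (flying without inspecting). It evaluates one strategy and gives no lower bound for others.

We show that the right benchmark for $b$ blockages is
\begin{equation}
\label{eq:star}
\rho^\star(b)=1+2b\,\frac{v_G}{v_G+2v_A}.
\end{equation}
The factor $2$ on $v_A$ appears because the UGV must drive back along every failed road, while the UAV need not. Attaining~\eqref{eq:star} is easy when deadheading is free. The difficulty lies in dropping both assumptions at once. If the robots share a path, the UAV loses time repositioning. If they take different paths, these may overlap, and one blockage may defeat both robots. We choose paths so that such a shared blockage is either found cheaply or reveals an open segment that shortens the remaining search.

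We consider deterministic strategies for robots that communicate instantly and may turn anywhere on an edge. Our contributions are as follows.
\begin{enumerate}
\item \textbf{Exact ratio with free deadheading:} When $b$ is known, the optimal ratio over all graphs is $\rho^\star(b)$. Over graphs of $k$ disjoint paths it is $\rho^\star(k-1)$, which is below~\eqref{eq:old} for all $k\ge2$ and all speeds (Theorem~\ref{thm:free}).
\item \textbf{General graphs with every flight charged:} If the UAV starts with the UGV, a polynomial-time strategy that does not know $b$ has ratio at most
\[
\rho^\star(b)+\bigl(26+46\log_2\rho^\star(b)\bigr)\max\{1,v_G/v_A\}
\]
on every graph (Theorem~\ref{thm:main}). Hence neither overlapping paths nor deadheading changes the optimal coefficient of $b$. On disjoint paths the additive term falls to $2\max\{1,v_G/v_A\}$ (Theorem~\ref{thm:disjoint}).
\item \textbf{Several UAVs:} For a fixed fleet starting with the UGV, let $v_A$ be the sum of the UAV speeds. The lower bound~\eqref{eq:star} persists, and its coefficient of $b$ is attained within any factor $1+\epsilon$ on all graphs with every flight charged (Theorem~\ref{thm:fleet}).
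\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:free} treats free deadheading. Sections~\ref{sec:disjoint} and~\ref{sec:general} charge all flights, first on disjoint paths and then on general graphs. Section~\ref{sec:fleet} covers fleets, Section~\ref{sec:results} compares the bounds, and Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}
\label{sec:related}

\subsection{Canadian Traveller Problem (CTP)}
The CTP is due to Papadimitriou and Yannakakis~\cite{PY91}, and the version with a bounded number of blockages to Bar-Noy and Schieber~\cite{BS91}. The optimal deterministic ratio $2b+1$ is attained by trying a shortest remaining path and returning to the start after each failure~\cite{W08,X09}. Section~\ref{sec:free} builds on this strategy and on the parallel-path lower bound of Westphal~\cite{W08}. Randomization gives $b+1$ on disjoint paths~\cite{BW15,SS19}. For general graphs, Demaine et al.~\cite{D14} randomize among nearly shortest paths. From them we take the idea that exhausting all such paths is progress, because it raises the offline cost. Sharper single-vehicle results are known for unit-weighted outerplanar graphs~\cite{B24} and grids~\cite{B26}.

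\subsection{UGV--UAV Cooperation}
The closest work is~\cite{NA26}, which supplies our observation model and the division of a path into a UGV prefix and a UAV suffix. We know of no earlier improvement of~\eqref{eq:old}. The same authors evaluated inspection from both ends of a path, and the use of several UAVs, by simulation~\cite{NA26b}. Bnaya et al.~\cite{BFS09} and Bhadoriya et al.~\cite{Bh24} study remote sensing and aerial assistance under probabilistic models. Otto et al.~\cite{O23} give competitive ratios for a delivery problem in which either a truck or a drone may serve a location. In our problem only the arrival of the UGV counts.

\subsection{Multiple Travellers and Scheduling}
Teams of communicating ground travellers are studied in~\cite{ZXQ13,SS17,B19}, where the idea of sending agents along different paths at once already appears. Those agents cannot pass a blockage, and any of them may complete the task. Our bounds for distributing whole paths among robots use the list-scheduling argument of Graham~\cite{G66}.

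\section{Problem Formulation}
\label{sec:model}

\subsection{Graph Model}
The network is a known finite undirected graph $G=(V,E,w)$ with positive edge lengths, a start $s$, and a goal $g\ne s$. We call $s$ and $g$ the \emph{terminals}. Each edge is viewed as an interval of points. Paths are simple, and $|P|$ is the length of $P$.

\subsection{Edge Status and Inspection}
An instance is fixed before the robots move. Each blocked edge has one \emph{damage point} in its interior, which is seen only by a robot that reaches it. A path or walk is \emph{open} if it contains no damage point. Some $s$--$g$ path is open, and $L^*$ is the length of a shortest one.

Our strategies \emph{record} some of the damage they see. The \emph{map} $K$ is $G$ without the edges recorded as blocked, and $d_K$ is distance in $K$. Thus $d_K(s,g)$ never decreases and never exceeds $L^*$.

\subsection{UGV and UAV Motion}
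The UGV starts at $s$, moves along edges at speed $v_G$, and cannot pass a damage point. The UAV inspects by flying along edges at speed $v_A$, and can pass damage points. Both may wait or turn at any point, and they share observations instantly. This matches the worst-case analysis in~\cite[Sec.~V]{NA26}, which divides a path in exact proportion to the speeds.

The UAV may also deadhead, finitely often in any bounded time. With \emph{free deadheading}, these flights and the initial transit take no time. With \emph{charged deadheading}, all flight is at speed $v_A$ and the UAV starts at $s$. Another starting point adds at most the flight time to $s$ to our time bounds. Our charged strategies fly only along roads, so they need no geometric assumption.

\subsection{Competitive Ratio}
Let $T$ be the time at which the UGV reaches $g$, including any waiting. The competitive ratio of a strategy is the supremum of $T/(L^*/v_G)$ over the instances considered. We choose units so that $v_G=1$, and write
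\[
a=\frac{v_A}{v_G},\qquad \mu=\min\{1,a\},\qquad \tau=\frac{2}{1+2a}.
\]
Then $\rho^\star(b)=1+\tau b$ and $\mu\tau\le 2/3$.

\section{Free Deadheading: Worst-Case Analysis}
\label{sec:free}

\subsection{Round-Trip Partition Strategy}
\label{sec:rounds}
The strategy works in rounds. Take a shortest $s$--$g$ path in $K$, of length $\ell\le L^*$. The UGV drives along the prefix of length $\ell/(1+2a)$ and returns to $s$, turning early if it meets damage. Meanwhile the UAV inspects the suffix, of length $2a\ell/(1+2a)$. Each needs time at most $\tau\ell$. The gain over~\eqref{eq:old} arises because the UAV keeps inspecting while the UGV returns.

Each round either certifies an open path or records a blocked edge. After $b$ failed rounds, every path in $K$ is open. So after at most $b$ rounds the UGV drives an open path of length $L^*$, and $T\le(1+\tau b)L^*$. On $k$ disjoint paths every failed round eliminates a path, so $k-1$ rounds suffice however many edges are blocked.

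\subsection{Lower Bound}

\begin{lemma}
\label{lem:lower}
On $b+1$ disjoint $s$--$g$ paths of length $1$ with at most $b$ blocked edges, every deterministic strategy has ratio at least $1+\tau b$, with either free or charged deadheading.
\end{lemma}

\begin{IEEEproof}
Assume that $b\ge1$ and that the UGV always arrives. Fix $0<\eta<1/2$. The \emph{coverage} of a path at time $t$ is the total length of it inspected by then. Coverage is continuous and nondecreasing in $t$.

We construct instances $I_j$ and times $t_j$ for $j=0,\dots,b$. In $I_j$, exactly $j$ paths are blocked, each at one point. At time $t_j$ of the run on $I_j$, every blocked path has coverage at least $1-2\eta$, and every open path has coverage below $1-\eta$.

Let $I_0$ have no damage and let $t_0=0$. In the run on $I_j$, let $t'>t_j$ be the first time at which some open path $P$ has coverage $1-\eta$. It exists because the UGV arrives. By continuity, some point $z$ of $P$, not a vertex, is first visited at a time $t_{j+1}\in(t_j,t')$ at which $P$ has coverage at least $1-2\eta$. Form $I_{j+1}$ by adding damage at $z$. The trajectories on $I_j$ and $I_{j+1}$ agree up to time $t_{j+1}$, so the required properties hold.

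Let $P'$ be the open path of $I_b$. If the UGV is in the interior of $P'$ at time $t_b$, move the last damage point to a point of $P'$ that is not a vertex and is unvisited at time $t_b$. The trajectories up to $t_b$ are still those on $I_{b-1}$. In either case we have an instance with exactly one open path. At time $t_b$ the UGV is not in the interior of that path, it has not reached $g$, and the total coverage is at least $b(1-2\eta)$.

Let $T_0$ be the last time the UGV is at $s$ before it arrives. Then $T_0\ge t_b$ and $T\ge T_0+1$. Up to $T_0$ the UGV makes a closed walk that avoids $g$. Every cycle passes through $g$, so this walk covers length at most $T_0/2$. The UAV covers at most $aT_0$. Hence $(a+\frac12)T_0\ge b(1-2\eta)$, which gives $T\ge1+\tau b(1-2\eta)$. Since $L^*=1$, letting $\eta\to0$ proves the lemma.
\end{IEEEproof}

\subsection{Competitive Ratio}
The two bounds match.

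\begin{theorem}
\label{thm:free}
With free deadheading, the optimal deterministic competitive ratio over all graphs with a known bound $b$ on the number of blocked edges is $\rho^\star(b)$. Over graphs of $k$ disjoint paths, with any number of blocked edges, it is
\[
\rho^\star(k-1)=1+2(k-1)\frac{v_G}{v_G+2v_A}.
\]
\end{theorem}

\section{Charged Deadheading on Disjoint Paths}
\label{sec:disjoint}

\subsection{Trips and Work}
To avoid repositioning, we give each robot whole paths. In a \emph{UGV trip}, the UGV follows an $s$--$g$ path to its first damage point and returns to $s$, or reaches $g$ if the path is open. In a \emph{UAV trip}, the UAV flies a path from its current terminal to the other one.

We count each unit of UGV travel time as $1/2$ unit of \emph{work}, and each unit of UAV flight time as $a$ units. A trip of either robot on $P$ then takes work at most $|P|$. While both robots move, work accumulates at rate $a+\frac12=1/\tau$.

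\subsection{Shortest-First Assignment}
Order the disjoint paths $P_1,\dots,P_k$ by nondecreasing length. A free robot starts a trip on the first path not yet taken, and waits if there is none. If the UAV finds a path $P_i$ open, it stops. The UGV then turns back at once if its own path has index above $i$, and otherwise completes its trip. Once at $s$, it drives $P_i$.

Let $P_j$ be the first open path, so that $|P_j|=L^*$, and let $t$ be the time at which it is taken. Until then both robots are on trips along $P_1,\dots,P_{j-1}$. Counting work gives $t\le\tau(j-1)L^*$.

If the UGV takes $P_j$, it arrives at time $t+L^*$. Otherwise the UAV certifies $P_j$ at time $t+L^*/a$. If the UGV is then on a path of lower index, that trip began by time $t$ and ends by $t+2L^*$. If it is on a path of higher index, that trip began no earlier than $t$, so the UGV is back by $t+2L^*/a$. In all cases $T\le t+2L^*/\mu+L^*$. This proves the following.

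\begin{theorem}
\label{thm:disjoint}
On $k$ disjoint paths with charged deadheading and the UAV starting at $s$, shortest-first assignment has ratio at most $\rho^\star(k-1)+2/\mu$.
\end{theorem}

\textbf{Remark}: For small $k$, the UGV can instead wait at $s$ while the UAV performs each round of Section~\ref{sec:rounds} as one trip. This gives ratio $1+(k-1)/a$, and $1+b/a$ on any graph when $b$ is known. For $v_A\ge v_G$ the former is at most~\eqref{eq:old} for every $k$, although all flights are charged.

\section{Charged Deadheading on General Graphs}
\label{sec:general}

On a general graph, two trips may be stopped by the same damage point, so their work can no longer be charged to distinct blockages. We let the robots work in parallel until this causes a real loss. At that moment they will have learned enough to switch to a shorter search.

\subsection{Phases}
Let $c=\lceil12/(\mu\tau)\rceil$ and $A=\tau c$, so that $12/\mu\le A\le13/\mu$. The strategy (Algorithm~\ref{alg:main}) runs in phases, each starting with both robots at $s$. If $n$ edges were recorded before a phase, its parameters are
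\begin{equation}
\label{eq:param}
\begin{gathered}
N=c+n,\qquad \epsilon=c/N,\qquad D=d_K(s,g),\\
\Lambda=(1+\epsilon)D,\qquad r=\mu\tau\Lambda/2.
\end{gathered}
\end{equation}
They stay fixed during the phase. Note that $\epsilon\le1$, $\Lambda\le2D$, and $r\le\Lambda/3<D$.

A \emph{candidate} is an $s$--$g$ path in the current map of length at most $\Lambda$. The phase stops as soon as it is
\begin{itemize}
\item \emph{successful}: a trip or a test (defined below) finds its whole path open;
\item \emph{exhausted}: no candidate remains; or
\item \emph{full}: it has recorded $N$ edges.
\end{itemize}

\begin{algorithm}[t]
\caption{Cooperative Inspection on a General Graph}
\label{alg:main}
\begin{algorithmic}[1]
\Loop
\State Start a phase with the parameters~\eqref{eq:param}
\State Run Stage 1 until a collision occurs or the phase stops
\If{a collision occurred}
\State Return both robots to $s$
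\State Run Stage 2 until the phase stops
\EndIf
\If{the phase was successful}
\State Drive the UGV to $g$ by the open route and halt
\EndIf
\State Return both robots to $s$
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Stage 1: Parallel Trips}
Both robots make trips on candidates without pausing. A trip is \emph{live} from its start until it meets a damage point or is cancelled. Damage seen by a trip that is no longer live is ignored. Simultaneous events are handled one at a time in a fixed order, so of any two trips, one is the \emph{older}.

If the other robot has no live trip, a robot starting a trip takes any candidate. Otherwise, let $R$ be the path of that live trip, oriented in its direction of travel. Write $R(x)$ for the point at \emph{position} $x$, that is, at distance $x$ along $R$. The robot takes a candidate $P$ that maximizes
\begin{equation}
\label{eq:f}
f_R(P)=\min\{x\ge r: R(x)\in P\}.
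\end{equation}
The minimum exists because the end of $R$ lies on $P$. In words, $P$ may share the first $r$ units of $R$, and beyond them it leaves as long a stretch of $R$ untouched as it can.

When a live trip meets a damage point $z$, one of three rules applies.
\begin{enumerate}
\item \textbf{Collision:} If $z$ is already recorded, Stage~1 ends.
\item \textbf{Cancellation:} Suppose that $z$ is new, the other robot's trip is live, $z$ lies on both paths, and its position on the path of the older trip is at most $r$. Then $z$ is recorded and both trips are cancelled. Each robot completes its cancelled trip by going back to the terminal where that trip began.
\item \textbf{Ordinary discovery:} In all other cases $z$ is recorded and the trip is completed as usual.
\end{enumerate}
Under the third rule the other trip stays live, even if $z$ lies on its path.

\begin{lemma}
\label{lem:stage1}
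If Stage~1 records $m_1$ edges, it lasts at most $\tau\Lambda(m_1+2)$.
\end{lemma}

\begin{IEEEproof}
Consider a cancellation at $z$. The older trip has not passed $z$, so it has run for time at most $r/\mu=\tau\Lambda/2$. The younger trip has run no longer. Including the return, each lasts at most $\tau\Lambda$. Their combined work is therefore at most $(a+\frac12)\tau\Lambda=\Lambda$. A trip that is not cancelled also has work at most $\Lambda$.

Apart from the last trip of each robot, every trip is cancelled or makes an ordinary discovery. Charge it to the edge recorded at that event. Each recorded edge receives one trip or one cancelled pair, so the total work is at most $\Lambda(m_1+2)$. Both robots move throughout the stage, so its duration is $\tau$ times its work.
\end{IEEEproof}

\subsection{What a Collision Reveals}
Suppose a trip $X$ has a collision at $z$. Its path was a candidate when $X$ began, so $z$ was recorded later, by a trip $Y$ of the other robot. Both trips were live when $Y$ reached $z$. Let $R$ be the oriented path of the older of $X$ and $Y$, running from terminal $p$ to terminal $p'$. Put $h=R(r)$.

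\begin{lemma}
\label{lem:collision}
The part of $R$ from $p$ to $h$ lies on open edges. Moreover, from the collision on, as long as a candidate exists,
\[
d_K(h,p')\le\Lambda-r+\epsilon D.
\]
\end{lemma}

\begin{IEEEproof}
Let $P$ be the path of the younger trip. That trip began while the older one was live, so $P$ maximized $f_R$ among the candidates of that time.

Write $z=R(x_z)$ and let $e$ be the edge containing $z$. The older trip reached $z$ while live, so all edges of $R$ before $e$ are open. Also $x_z>r$, since otherwise $X$ would have been cancelled when $Y$ reached $z$. As $z\in P$, we get $f_R(P)\le x_z$.

Let $W$ be a current candidate. One exists at the time of the collision, since the phase has not stopped. The map only loses edges, so $W$ was a candidate when $P$ was chosen. Hence $x:=f_R(W)\le f_R(P)\le x_z$. The point $y=R(x)$ lies on $W$, and $W$ does not use the recorded edge $e$. So $y$ comes no later on $R$ than the first endpoint of $e$. The part of $R$ from $p$ to $y$ thus lies on open edges, and it contains $h$ because $x\ge r$.

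Let $\alpha$ and $\beta$ be the lengths of $W$ from $p$ to $y$ and from $y$ to $p'$. Following $W$ from $p$ to $y$ and then $R$ to $p'$ gives a walk in the map as it was at the start of the phase. Therefore $\alpha+\Lambda-x\ge D$, and
\[
\beta\le\Lambda-\alpha\le2\Lambda-D-x.
\]
Now follow $R$ from $h$ to $y$ and then $W$ to $p'$. This walk lies in the current map, and its length is
\[
(x-r)+\beta\le2\Lambda-D-r=\Lambda-r+\epsilon D,
\]
as claimed.
\end{IEEEproof}

\subsection{Stage 2: The Shortened Search}
Let $(u,v)=(h,g)$ if $p=s$, and $(u,v)=(s,h)$ if $p=g$. By Lemma~\ref{lem:collision}, any open $u$--$v$ path extends to an open $s$--$g$ walk by adding the first $r$ units of $R$. Starting from $s$ and moving along $R$, the UGV goes to $u$ and the UAV goes to $v$.

They then repeatedly \emph{test} a shortest $u$--$v$ path in $K$. Let $\ell$ be its length.
\begin{itemize}
\item If $a\ge1$, the UGV waits. The UAV flies the path from whichever end it occupies to the other, in time $\ell/a$.
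\item If $a<1$, the UGV inspects the prefix of length $\ell/(1+a)$ from $u$, turning early at damage, and the UAV inspects the rest from $v$. Both return, in total time at most $2\ell/(1+a)$.
\end{itemize}
A test either finds the path open or records one blocked edge of it.

\begin{lemma}
\label{lem:test}
Each test takes time at most $\tau(1+\frac52\epsilon)D$.
\end{lemma}

\begin{IEEEproof}
A test takes at most $\sigma\ell$, where $\sigma=1/a$ if $a\ge1$ and $\sigma=2/(1+a)$ if $a<1$. In these two cases $\Lambda-r$ equals $\frac{2a}{1+2a}\Lambda$ and $\frac{1+a}{1+2a}\Lambda$, respectively. In both,
\[
\sigma(\Lambda-r)=\tau\Lambda.
\]
Since $r\le\Lambda/3$, this also gives $\sigma\le\frac32\tau$. By Lemma~\ref{lem:collision}, $\sigma\ell\le\tau\Lambda+\frac32\tau\epsilon D=\tau(1+\frac52\epsilon)D$.
\end{IEEEproof}

The threshold $r$ thus meets two opposing requirements. It is just small enough for a cancellation to cost at most $\tau\Lambda$, and just large enough for a test to cost about the same.

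\subsection{Cost of a Phase}

\begin{lemma}
\label{lem:phase}
A phase that records $m$ edges takes time at most
\[
\tau\bigl(1+\tfrac52\epsilon\bigr)Dm+AD,
\]
including the return to $s$ or the final drive to $g$.
\end{lemma}

\begin{IEEEproof}
Let the two stages record $m_1$ and $m_2$ edges. There are at most $m_2+1$ tests. By Lemmas~\ref{lem:stage1} and~\ref{lem:test}, trips and tests take at most
\[
\tau\bigl(1+\tfrac52\epsilon\bigr)Dm+4\tau D+\tfrac72\tau D.
\]
The last two terms sum to at most $5D/\mu$, because $\mu\tau\le2/3$.

There are at most three other movements. The return to $s$ after Stage~1 follows the robots' current paths, and the deployment for Stage~2 follows $R$. Each takes at most $\Lambda/\mu\le2D/\mu$. The third is either a return to $s$ along $R$, taking at most $2D/\mu$, or the final drive. By Lemma~\ref{lem:collision} that drive has length at most $\Lambda+\epsilon D\le3D$. The total overhead is at most $12D/\mu\le AD$.
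\end{IEEEproof}

\subsection{Competitive Ratio}
There may be many phases, each with overhead $AD$. However, an exhausted phase raises our lower bound on $L^*$ by $\epsilon D$, and so raises the time allowed for every blockage found earlier. The choice $\epsilon=c/N$ makes this increase cover the overhead.

\begin{theorem}
\label{thm:main}
With charged deadheading and the UAV starting at $s$, on every graph and every instance with at most $b$ blocked edges, Algorithm~\ref{alg:main} satisfies
\[
\frac{T}{L^*/v_G}\le\rho^\star(b)+\frac{26+46\log_2\rho^\star(b)}{\min\{1,v_A/v_G\}}.
\]
The algorithm does not use $b$. No deterministic strategy has ratio below $\rho^\star(b)$ on all graphs.
\end{theorem}

\begin{IEEEproof}
Every unsuccessful phase records an edge, so there are $J\le b+1$ phases. Index their parameters by $i$, and let phase $i$ record $m_i\le N_i$ edges. Put $N_{J+1}=N_J+m_J\le c+b$, and let $D_{J+1}\le L^*$ be the final value of $d_K(s,g)$. Since $c\ge1/\tau$,
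\[
\lambda:=\log_2\frac{N_{J+1}}{c}\le\log_2(1+\tau b).
\]
By Lemma~\ref{lem:phase} and the identity $\tau\epsilon_i=A/N_i$,
\begin{equation}
\label{eq:sum}
T\le\sum_{i=1}^J(\tau m_i+A)D_i+\frac52AL^*\sum_{i=1}^J\frac{m_i}{N_i}.
\end{equation}
For $0\le x\le1$ we have $x\le\log_2(1+x)$. So the second sum is at most $\sum_i\log_2(N_{i+1}/N_i)=\lambda$.

For the first sum, define $\Phi_i=\tau N_iD_i$. Since $D_{i+1}\ge D_i$,
\[
\Phi_{i+1}-\Phi_i\ge\tau m_iD_i+\tau N_i(D_{i+1}-D_i).
\]
The last term is always nonnegative. If phase $i$ is exhausted, then $D_{i+1}>(1+\epsilon_i)D_i$, and that term is at least $\tau N_i\epsilon_iD_i=AD_i$. Every other phase is full or successful. A full phase doubles $N$, so there are at most $\lambda+1$ other phases. The first sum in~\eqref{eq:sum} is therefore at most
\[
\Phi_{J+1}+(\lambda+1)AL^*\le(\tau b+2A+A\lambda)L^*.
\]
Altogether $T/L^*\le\tau b+2A+\frac72A\lambda$, and $A\le13/\mu$ gives the stated bound. The last claim is Lemma~\ref{lem:lower}.
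\end{IEEEproof}

\subsection{Complexity Analysis}
The value $f_R(P)$ is either $r$ or the position of a vertex of $R$. To decide whether some candidate has $f_R(P)>x$, delete from $K$ the vertices of $R$ with positions in $[r,x]$, and the edge with $R(r)$ in its interior if there is one. Then check whether an $s$--$g$ path of length at most $\Lambda$ remains. Binary search thus maximizes~\eqref{eq:f} with $O(\log|V|)$ shortest-path computations. A phase that records $m$ edges has $O(m+1)$ trips and tests. The whole run therefore uses $O((b+1)\log|V|)$ shortest-path computations.

\section{Multiple UAVs}
\label{sec:fleet}

Now let $q\ge1$ UAVs with speeds $a_1,\dots,a_q$ start at $s$, with all flights charged. In this section $a=\sum_ia_i$, $\tau=2/(1+2a)$, and $\mu=\min\{1,a_1,\dots,a_q\}$. The proof of Lemma~\ref{lem:lower} applies unchanged, since the fleet inspects length at most $aT_0$ by time $T_0$.

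The rule~\eqref{eq:f} coordinates only two robots, so we use a recursive method. If there are many nearly disjoint short paths, the team inspects them in parallel. If there are few, every short open path passes close to one of a bounded number of points, and we split the search at those points.

\subsection{Connecting Two Points}
Fix $0<\gamma\le1$ and set
\[
B=\Bigl\lceil\frac{\tau+3/\mu}{\gamma\tau}\Bigr\rceil,\qquad
\delta=\frac{\mu\tau}{2B},\qquad M=\lceil1/\delta\rceil.
\]

\begin{lemma}
\label{lem:connect}
There are a constant $C$, depending only on $\gamma$ and the speeds, and a procedure $\mathrm{Connect}(u,v,\ell)$ for undamaged points $u,v$ and $0<\ell\le1$, with these properties. It starts and ends with all robots at $u$. It returns an open $u$--$v$ walk of length at most $C$, or correctly reports that no open $u$--$v$ path has length at most $\ell$. If it records $n$ new damage points, it takes time at most $(1+\gamma)\tau n+C$.
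\end{lemma}

\begin{IEEEproof}
Call a $u$--$v$ path \emph{short} if it has length at most $\ell$ and contains no recorded damage point. If there is none, report failure. We use induction on $j=\lceil2\ell/\delta\rceil\le2M$, with a constant $C_j$ at level $j$.

If $\ell\le\tau/2$, which includes the case $j=1$, the UGV tries short paths out and back until one is open or none remains. Each attempt takes at most $\tau$, and each failed attempt records a new point.

Otherwise UAV~1 flies to $v$ along a short path and is stationed there. The other robots are stationed at $u$. The \emph{core} of a path is the set of its points at distance at least $\delta$ along the path from both ends. The team works in rounds. In each round, greedily list short paths with pairwise disjoint cores, until there are $B$ of them or none can be added. A path with an empty core may be listed repeatedly.

\emph{Case 1: the list has $B$ paths.} The UGV checks the first $\delta$ units of every listed path out and back, and UAV~1 does the same for the last $\delta$ units. This takes at most $2B\delta/\mu=\tau$. If they see damage, they record one point and the round ends.

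If they see none, each free robot makes a trip on a listed path not yet taken, with $u,v$ as terminals, until all are taken. Count work for UAV~$i$ at rate $a_i$. Each trip takes work at most $1$, so the last one starts within time $\tau B$. Finishing the trips and returning to the stations takes at most $3/\mu$. The round thus lasts at most $\tau+\tau B+3/\mu\le(1+\gamma)\tau B$. If a listed path is open, we return it. Otherwise each trip has found damage in the core of its path, so $B$ distinct new points are recorded, and the round ends.

\emph{Case 2: the list has fewer than $B$ paths.} UAV~1 flies every listed path in both directions and records all damage on it. This takes at most $2B/\mu\le\tau M$. If at least $M$ points are recorded, the round ends.

Otherwise we stop the rounds, and UAV~1 returns to $u$. Removing the damage points cuts the listed paths into at most $BM$ undamaged intervals of length at most $1$. Choose at most $M$ \emph{hubs} in each interval, so that each of its points is within $\delta/2$ of a hub along the interval. For each hub $h$ in turn, call $\mathrm{Connect}(u,h,\ell-\delta/2)$. If this succeeds, move all robots to $h$ along the returned walk, call $\mathrm{Connect}(h,v,\ell-\delta/2)$, and move them back. If both calls succeed, return the concatenated walk. If no hub works, report failure.

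This report is correct. Suppose $W$ is an open $u$--$v$ path with $|W|\le\ell$. It is short and could not be added to the list, so its core meets a listed path at some point $y$. This point is undamaged, so an open segment of length at most $\delta/2$ joins it to a hub $h$. Both parts of $W$ on either side of $y$ have length at most $\ell-\delta$. Hence open paths of length at most $\ell-\delta/2$ join $u$ to $h$ and $h$ to $v$, and both calls for $h$ succeed.

Every round but the last takes at most $(1+\gamma)\tau$ per point it records. The last round, with the flights of UAV~1 to $v$ and back, takes at most a constant $C'$. There are at most $2BM^2$ recursive calls, and at most as many team moves, each of duration at most $C_{j-1}/\mu$. So we may take $C_1=2$ and $C_j=C'+2BM^2(1+1/\mu)C_{j-1}$, which also bounds the length of the returned walk. Put $C=C_{2M}$.
\end{IEEEproof}

\subsection{Competitive Ratio}
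For $i=0,1,\dots$, rescale lengths and times so that $\Lambda_i=(1+\gamma)^id_G(s,g)$ becomes $1$, and call $\mathrm{Connect}(s,g,1)$. Keep all records between calls. At the first success the UGV drives the returned walk.

A failure at scale $\Lambda_i$ implies $L^*>\Lambda_i$, so the last scale is at most $(1+\gamma)L^*$. The scales sum to at most $1+1/\gamma$ times the last one. Hence
\[
T\le\bigl((1+\gamma)^2\tau b+(1+\gamma)(2+1/\gamma)C\bigr)L^*.
\]
Taking $\gamma=\epsilon/3$ gives the following.

\begin{theorem}
\label{thm:fleet}
Fix $0<\epsilon\le1$ and a fleet of UAVs that start at $s$ and whose speeds sum to $v_A$. With charged deadheading, a deterministic strategy that does not know $b$ has ratio at most
\[
(1+\epsilon)\,2b\,\frac{v_G}{v_G+2v_A}+C_\epsilon
\]
on every graph with at most $b$ blocked edges. Here $C_\epsilon$ depends only on $\epsilon$ and the speeds. No deterministic strategy has ratio below $\rho^\star(b)$ on all graphs.
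\end{theorem}

\section{Results}
\label{sec:results}

\subsection{Comparison of Bounds}
Table~\ref{tab:slopes} lists the coefficient of $b$ (or of $k-1$) in each guarantee, at the three speed ratios used in~\cite{NA26}. The second row assumes disjoint paths and free deadheading. The last row needs neither assumption, and by Lemma~\ref{lem:lower} no deterministic strategy improves on it.

\begin{table}[ht]
\centering
\caption{Leading coefficient of the competitive ratio.}
\label{tab:slopes}
\begin{tabular}{lcccc}
\hline
$v_G:v_A$ & $1:a$ & $20{:}20$ & $20{:}30$ & $20{:}40$\\
\hline
UGV alone & $2$ & $2$ & $2$ & $2$\\
Theorem 2 of~\cite{NA26} & $2/(1+a)$ & $1$ & $4/5$ & $2/3$\\
UGV waits for the UAV & $1/a$ & $1$ & $2/3$ & $1/2$\\
Theorem~\ref{thm:main} & $2/(1+2a)$ & $2/3$ & $1/2$ & $2/5$\\
\hline
\end{tabular}
\end{table}

\subsection{Limitations and Discussion}
The constants in Theorem~\ref{thm:main} are not optimized, and for small $b$ the bound $1+b/a$ can be better. The constant in Theorem~\ref{thm:fleet} is very large, and we make no claim about the computation time of that strategy.

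The implementation in~\cite{NA26} allows communication only at vertices, and turns only at vertices and damage points. Our lower bound holds under these restrictions, but we do not claim our upper bounds under them. All our results are worst-case guarantees, and we report no experiments.

\section{Conclusion and Future Work}
\label{sec:conclusion}

For a deterministic UGV--UAV team in our model, the optimal worst-case cost of a blockage is asymptotically $2v_G/(v_G+2v_A)$ times the offline travel time. With free deadheading and a known number of blockages, this gives the exact competitive ratio. With every flight charged, the same coefficient is attained on all graphs, up to a logarithmic additive term.

We do not know whether that term can be made constant on general graphs, as it can on disjoint paths. Other open questions are the optimal randomized ratio, a small additive term for fleets, and the effect of limits on flight endurance and communication.

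\begin{thebibliography}{99}

\bibitem{PY91}
C.~H. Papadimitriou and M.~Yannakakis, ``Shortest paths without a map,'' \emph{Theoretical Computer Science}, vol.~84, no.~1, pp. 127--150, 1991.

\bibitem{W08}
S.~Westphal, ``A note on the $k$-Canadian Traveller Problem,'' \emph{Information Processing Letters}, vol.~106, no.~3, pp. 87--89, 2008.

\bibitem{NA26}
N.~Nguyen and S.~Akella, ``Optimal UGV--UAV cooperative partitioning and inspection of shortest paths,'' in \emph{Robotics: Science and Systems}, 2026. arXiv:2604.25284.

\bibitem{BS91}
A.~Bar-Noy and B.~Schieber, ``The Canadian Traveller Problem,'' in \emph{Proc. SODA}, 1991, pp. 261--270.

\bibitem{X09}
Y.~Xu, M.~Hu, B.~Su, B.~Zhu, and Z.~Zhu, ``The Canadian Traveller Problem and its competitive analysis,'' \emph{J. Comb. Optim.}, vol.~18, no.~2, pp. 195--205, 2009.

\bibitem{BW15}
M.~Bender and S.~Westphal, ``An optimal randomized online algorithm for the $k$-Canadian Traveller Problem on node-disjoint paths,'' \emph{J. Comb. Optim.}, vol.~30, no.~1, pp. 87--96, 2015.

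\bibitem{SS19}
D.~Shiri and F.~S. Salman, ``On the randomized online strategies for the $k$-Canadian traveler problem,'' \emph{J. Comb. Optim.}, 2019. doi:10.1007/s10878-019-00378-1.

\bibitem{D14}
E.~D. Demaine, Y.~Huang, C.-S. Liao, and K.~Sadakane, ``Canadians should travel randomly,'' in \emph{Proc. ICALP}, 2014, pp. 380--391.

\bibitem{B24}
L.~Beaudou, P.~Berg\'e, V.~Chernyshev, A.~Dailly, Y.~Gerard, A.~Lagoutte, V.~Limouzy, and L.~Pastor, ``The Canadian Traveller Problem on outerplanar graphs,'' in \emph{Proc. MFCS}, 2024.

\bibitem{B26}
P.~Berg\'e, V.~Chernyshev, M.~Marin, A.~Pyrko, and L.~Sala\"un, ``Tight asymptotic competitive ratio for the Canadian Traveller Problem on unit-weighted grids,'' arXiv:2610.13712, 2026.

\bibitem{NA26b}
N.~Nguyen and S.~Akella, ``Dynamic UGV-UAV cooperative path planning in uncertain environments,'' in \emph{Proc. ICRA}, 2026. arXiv:2604.25267.

\bibitem{BFS09}
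Z.~Bnaya, A.~Felner, and S.~E. Shimony, ``Canadian Traveler Problem with remote sensing,'' in \emph{Proc. IJCAI}, 2009, pp. 437--442.

\bibitem{Bh24}
A.~S. Bhadoriya, S.~Rathinam, S.~Darbha, D.~W. Casbeer, and S.~G. Manyam, ``Assisted path planning for a UGV-UAV team through a stochastic network,'' \emph{J. Indian Inst. Sci.}, vol.~104, pp. 691--710, 2024.

\bibitem{O23}
A.~Otto, B.~Golden, C.~Lorenz, Y.~Luo, E.~Pesch, and S.~Poikonen, ``On delivery policies for a truck-and-drone tandem in disaster relief,'' working paper, University of Passau, 2023.

\bibitem{ZXQ13}
H.~Zhang, Y.~Xu, and L.~Qin, ``The $k$-Canadian Travelers Problem with communication,'' \emph{J. Comb. Optim.}, 2013. doi:10.1007/s10878-012-9503-x.

\bibitem{SS17}
D.~Shiri and F.~S. Salman, ``On the online multi-agent O--D $k$-Canadian Traveler Problem,'' \emph{J. Comb. Optim.}, 2017. doi:10.1007/s10878-016-0079-8.

\bibitem{B19}
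P.~Berg\'e, J.~Desmarchelier, W.~Guo, A.~Lefebvre, A.~Rimmel, and J.~Tomasik, ``Multiple Canadians on the road: minimizing the distance competitive ratio,'' \emph{J. Comb. Optim.}, vol.~38, no.~4, pp. 1086--1100, 2019.

\bibitem{G66}
R.~L. Graham, ``Bounds for certain multiprocessing anomalies,'' \emph{Bell System Technical Journal}, vol.~45, no.~9, pp. 1563--1581, 1966.

\end{thebibliography}

\end{document}
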